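\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\minsum}{\textsc{MinSum}}
\newcommand{\minmax}{\textsc{MinMax}}
\newcommand{\bminsum}{\textsc{BoundedMinSum}}
\newcommand{\bminmax}{\textsc{BoundedMinMax}}
\newcommand{\Bool}{\textsc{Bool}}
\newcommand{\Liquid}{\textsc{Liquid}}
\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\Reveal}{\textsc{Reveal}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\cert}{\mathbf{c}}
\newcommand{\rank}{\mathtt{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Optimal unravellings of ranked delegations:\\ a short proof of their complexity}
\author{Claude}
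\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main result of Colley, Grandi and Novaro on the unravelling procedures \minsum{} and \minmax{}: their decision problems are NP-complete when delegations are Boolean formulas in complete DNF, while an optimal outcome can be found in polynomial time when every delegation copies a single agent. Earlier proofs use a separate reduction for each procedure and rely on a minimum-cost arborescence algorithm. We obtain both hardness results from one reduction, with two agents per variable and per clause. We obtain both tractability results from one greedy procedure, run with two different priorities, whose optimality for \minsum{} follows by double counting. The only outside result needed is the NP-hardness of satisfiability.
\end{abstract}

\section{Introduction}

In liquid democracy a voter may hand their decision to another voter, who may hand it on again. Such delegations can run in a cycle and produce no vote at all. One remedy is to let each voter rank several delegations and end the list with a vote of their own. In the \emph{smart voting} model of Colley, Grandi and Novaro~\cite{CGN}, a delegation may moreover be a function of the votes of several agents.

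To \emph{unravel} such ballots is to pick one entry from each so that the votes can be computed one after another. The procedure \minsum{} minimises the sum of the positions picked, and \minmax{} minimises the largest of them. The main result of~\cite{CGN}, stated there as Theorems~1--4, is that both are hard for the language \Bool{} of formulas in complete DNF, and both are tractable for the language \Liquid{} of single-agent delegations.

In this paper we reprove all four statements. The hardness proof and the two optimality proofs start from the same observation: \emph{the first agent of a group to receive a vote cannot have copied it from inside the group.}

\subsection{Our contribution}

Section~\ref{sec:model} recalls the model. In Section~\ref{sec:bool} we show that the decision problems for \minsum{} and \minmax{} are NP-complete on \Bool{} (Theorem~\ref{thm:bool}). A single profile serves for both. Its agents come in pairs, and the pair representing a variable pays the same price for either truth value. Consequently, a bound on the sum implies a bound on the maximum, and one cycle of three implications replaces two reductions.

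In Section~\ref{sec:liquid} we find an outcome of either procedure on \Liquid{} in time $\mathcal{O}(n(n+d))$, for $n$ agents and $d$ delegations (Theorems~\ref{thm:sum} and~\ref{thm:max}). This meets both time bounds of~\cite{CGN}. For \minsum{}, we repeatedly ask a smallest group of stuck agents to reveal their next preferences, and show that the number of rounds equals the optimal sum. The argument needs no contraction of cycles, modified weights, laminar families or linear programming.

\subsection{Related work}

\paragraph{Hardness of unravelling.}
Colley et al.~\cite{CGN} reduce from Feedback Vertex Set for \minsum{}, and from satisfiability for \minmax{}. From the latter reduction we borrow the disjunction of a clause with an agent who has yet to vote. We dispense with its constant voter, its central agent who collects all the clauses, and the case analysis on that agent. Our proof of membership in NP is theirs, shortened by guessing the order of evaluation.

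The closest later work is by Tyrovolas, Constantinescu and Elkind~\cite{TCE}, who also use two reductions, from Vertex Cover and from a version of 3SAT. They already use local gadgets whose agents can keep their first preferences exactly when a constraint holds, so we claim no novelty for our clause gadget on its own. They also prove dichotomies for monotone delegations, inapproximability results and near-linear running times on \Liquid{}. These go beyond~\cite{CGN}, and we do not reprove them.

\paragraph{Ranked delegations and arborescences.}
On \Liquid{}, \minsum{} is a minimum-cost arborescence problem~\cite{Brill,CGN}, which Colley et al.\ solve by citing Edmonds' algorithm~\cite{Edmonds}. Our argument is a specialisation of the two-phase primal-dual method of Fulkerson~\cite{Fulkerson} and Frank~\cite{Frank}. The use of strongly connected stuck sets, and of the order in which arcs become available, comes from that method; Fulkerson's algorithm has been applied to delegations in~\cite{TCE,Utke}. Our simplification is that the costs on a ballot are $1,2,3,\dots$, so a dual step amounts to reading the next entry, and complementary slackness becomes a count.

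\paragraph{Greedy unravellings.}
When its priorities are the preference levels, our greedy procedure is the \Liquid{} case of \textsc{Unravel}$(\mathbf{RU})$ from~\cite{CGN} with arbitrary tie-breaking, and a variant of the Diffusion rule of Brill et al.~\cite{Brill}. It is classical that growing a tree in this way minimises its largest cost (see Gabow and Tarjan~\cite{GT}). We include the short proof.

\section{Smart voting}\label{sec:model}

The definitions in this section are those of~\cite{CGN}, in lighter notation.

\subsection{Smart ballots}

A set $\N$ of $n$ agents votes on an issue with a finite domain $\Dom$ of at least two alternatives.

\begin{definition}[Smart ballot]
A \emph{smart ballot} of agent $a$ is a list $B_a=(B_a^1>\dots>B_a^{k_a})$. Its last entry is a \emph{backup vote} in $\Dom$. Every other entry is a \emph{delegation}: a function from the votes of some agents to $\Dom$. The position of an entry is its \emph{level}. The ballot is \emph{valid} if no delegation involves $a$ and no two delegations are equivalent.
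\end{definition}

A \emph{profile} consists of one valid ballot for each agent. An entry is \emph{determined} by a partial assignment of votes if it has the same value under all completions of that assignment. In particular, a backup vote is always determined.

\subsection{Optimal unravellings}

\begin{definition}[Consistent certificate]
A \emph{certificate} $\cert$ selects a level $\cert_a\in\{1,\dots,k_a\}$ for each agent $a$. It is \emph{consistent} if the agents can be ordered so that each entry $B_a^{\cert_a}$ is determined by the votes of the agents before $a$, its value becoming the vote $X_a$. We call such an ordering a \emph{witness} for $\cert$, and $X$ the \emph{outcome} of $\cert$.
\end{definition}

The outcome does not depend on the witness. Indeed, the votes $Y$ given by a second witness satisfy $Y_a=B_a^{\cert_a}(Y)$ for all $a$, so $Y=X$ by induction along the first.

\begin{definition}[\minsum{} and \minmax{}]
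\minsum{} returns the outcomes of the consistent certificates that minimise $\rank(\cert)=\sum_a\cert_a$. \minmax{} returns the outcomes of those that minimise $\max(\cert)=\max_a\cert_a$.
\end{definition}

\subsection{Language restrictions}

A \emph{cube} is a conjunction of literals on distinct variables. A \emph{prime implicant} of a Boolean function is an inclusion-minimal cube that implies it. The \emph{complete DNF} of the function is the disjunction of all its prime implicants.

\begin{definition}[\Bool{} and \Liquid{}]
A profile is in \Bool{} if $\Dom=\{0,1\}$ and every delegation is a non-constant function written in complete DNF, with agents as variables. It is in \Liquid{} if every delegation copies the vote of a single agent.
\end{definition}

We write $b$ for the delegation that copies agent $b$.

\section{Computational complexity of unravellings}

We treat the two procedures together, first on \Bool{} and then on \Liquid{}.

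\subsection{Computational complexity on \Bool{}}\label{sec:bool}

Given a profile in \Bool{} and an integer $M$, the problem \bminsum{} asks whether some consistent certificate has $\rank(\cert)\le M$, and \bminmax{} asks whether one has $\max(\cert)\le M$.

\begin{lemma}\label{lem:np}
\bminsum{} and \bminmax{} are in NP.
\end{lemma}

\begin{proof}
Guess a certificate and a witness, check the bound, and compute the votes in order. A complete DNF is determined with value $1$ exactly when all literals of one of its cubes are already true, since a set of literals implying the function contains a prime implicant. It is determined with value $0$ exactly when each cube has a false literal, since a cube with no false literal is true in some completion. Both tests take polynomial time.
\end{proof}

\begin{lemma}\label{lem:hard}
\bminsum{} and \bminmax{} are NP-hard, the latter even for $M=2$.
\end{lemma}

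\begin{proof}
We reduce from satisfiability of CNF formulas, which is NP-hard~\cite{Cook,Karp}. Let $\varphi$ be a CNF formula with variable set $V$. We may assume that each clause is non-empty and mentions no variable twice. Create two agents, called \emph{twins}, for each variable and for each clause:
\[
\begin{array}{lll}
\text{variable } x: & B_x=(x'>1), & B_{x'}=(x>0),\\[4pt]
\text{clause } C: & B_{y_C}=(y'_C\vee C>y'_C>1), & B_{y'_C}=(y_C\vee C>y_C>1).
\end{array}
\]
Each delegation is a non-empty disjunction of literals on distinct variables, hence a non-constant complete DNF. The ballots are valid because clauses are non-empty, and they are built in polynomial time. It suffices to show that the following are equivalent:
\begin{enumerate}
\item[(a)] $\varphi$ is satisfiable;
\item[(b)] some consistent certificate has $\rank(\cert)\le n+|V|$;
\item[(c)] some consistent certificate has $\max(\cert)\le 2$.
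\end{enumerate}

(a)$\Rightarrow$(b). Fix a satisfying assignment. For each variable, the twin whose backup vote is the assigned value uses level $2$, and the other twin then copies it at level $1$. Every clause is now true, so all clause agents can use level $1$. The rank is $n+|V|$.

(b)$\Rightarrow$(c). In a witness, the earlier of two twins cannot copy the later one. So the earlier twin of each variable uses level $2$. This exhausts the allowance of $|V|$ above $n$, and all other agents use level $1$.

(c)$\Rightarrow$(a). The earlier twin of a clause $C$, say $y_C$, cannot copy $y'_C$ and so uses level $1$. Thus $y'_C\vee C$ is determined before $y'_C$ has a vote. Completing with $y'_C=1$ shows that its value is $1$. Completing with $y'_C=0$ and the final votes of the other agents then shows that the votes $(X_x)_{x\in V}$ satisfy $C$. This holds for every clause.
\end{proof}

The two lemmas prove Theorems~1 and~3 of~\cite{CGN}.

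\begin{theorem}\label{thm:bool}
On profiles in \Bool{}, \bminsum{} and \bminmax{} are NP-complete, the latter even for $M=2$.
\end{theorem}

\begin{remark}
The reduction for \minsum{} in~\cite{CGN} uses at most one delegation per agent, a conjunction of positive literals. This refinement is not needed for Theorem~\ref{thm:bool}, but it too has a short proof if we apply their ballots to an undirected graph without isolated vertices. Give each vertex $v$ the ballot $(\bigwedge_{u\sim v}u>1)$. All votes are $1$, by induction along a witness, so $v$ can use level $1$ exactly when all its neighbours precede it. The earlier end of each edge therefore uses level $2$. Conversely, any vertex cover can go first at level $2$, leaving everyone else at level $1$. The least rank is thus $n$ plus the size of a smallest vertex cover, which is NP-hard to compute~\cite{Karp}.
\end{remark}

\subsection{Computational complexity on \Liquid{}}\label{sec:liquid}

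Fix a profile in \Liquid{} with $d$ delegations. We view each entry of $B_a$ as an \emph{arc} from $a$. A delegation points to the delegate, and the backup vote points to an extra node $r$. There are $m=n+d$ arcs. An arc \emph{leaves} a set $K\subseteq\N$ if it starts in $K$ and ends outside $K$. An agent can copy only an earlier agent, so for any consistent certificate and witness,
\begin{equation}\label{eq:first}
\text{the first agent of a non-empty set $K\subseteq\N$ uses an arc leaving $K$.}\tag{$*$}
\end{equation}

Both procedures are computed by Algorithm~\ref{alg:greedy}, which takes a priority $p(e)\in\mathbb{N}\cup\{\infty\}$ for each arc $e$.

\begin{algorithm}[ht]
\caption{\Greedy$(p)$}\label{alg:greedy}
\begin{algorithmic}[1]
\State $U:=\N$ \Comment{\emph{agents still without a vote}}
\While{$U\neq\emptyset$}
  \State choose an arc $e$ leaving $U$ with $p(e)$ least, and let $a$ be its start
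  \State let $\cert_a$ be the level of $e$, and give $a$ the vote that $e$ prescribes
  \State $U:=U\setminus\{a\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

The backup arcs of the agents in $U$ leave $U$, so a choice always exists. The resulting certificate is consistent, with the order of removal as a witness. Scanning all arcs in each iteration takes $\mathcal{O}(nm)$ time in total.

The priorities for \minsum{} come from Algorithm~\ref{alg:reveal}, in which the agents disclose their ballots one entry at a time. Here $R(a)$ is the set of nodes currently reachable from agent $a$ along revealed arcs, including $a$ itself.

\begin{algorithm}[ht]
\caption{\Reveal}\label{alg:reveal}
\begin{algorithmic}[1]
\State hide every arc $e$ and set $p(e):=\infty$; set $t:=0$
\While{some $R(a)$ does not contain $r$}
  \State $t:=t+1$ \Comment{\emph{start round $t$}}
  \State let $K_t$ be a smallest set among the $R(a)$ not containing $r$
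  \State each agent of $K_t$ reveals their hidden arc $e$ of least level; set $p(e):=t$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sum}
For a profile in \Liquid{} with $n$ agents and $d$ delegations, \Reveal{} followed by \Greedy$(p)$ finds an outcome of \minsum{} in time $\mathcal{O}(n(n+d))$. The least rank of a consistent certificate equals the number $T$ of rounds of \Reveal{}.
\end{theorem}

\begin{proof}
At the start of round $t$:
\begin{enumerate}
\item[(i)] no revealed arc leaves $K_t$, as $K_t$ is one of the sets $R(a)$;
\item[(ii)] $R(b)=K_t$ for every $b\in K_t$, as $R(b)\subseteq K_t$ and $K_t$ is smallest.
\end{enumerate}
By (i) the backup arcs of the agents in $K_t$ are still hidden. So each of these agents has an arc to reveal, and $T\le m$.

Given an ordering of the agents, say that $a$ \emph{takes part} in round $t$ if $a\in K_t$, and \emph{leads} it if $a$ is the first agent of $K_t$. Every round has exactly one leader. We count the rounds by their leaders.

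\smallskip
\emph{Every consistent certificate has $\rank(\cert)\ge T$.}
Order the agents by a witness, and let $a$ lead round $t$. By~\eqref{eq:first}, the arc of $a$ at level $\cert_a$ leaves $K_t$, so by (i) it is hidden when the round starts. As $a$ reveals arcs in order of level, $t$ is one of the first $\cert_a$ rounds in which $a$ takes part. Hence each agent $a$ leads at most $\cert_a$ rounds.

\smallskip
\emph{The greedy certificate has $\rank(\cert)\le T$.}
Order the agents by removal, and consider the set $U$ when \Greedy{} chooses an arc $e$ starting at $a$. When \Reveal{} ends, $a$ reaches $r$ along revealed arcs. One of these leaves $U$, so $p(e)$ is finite. Thus $a$ takes part in exactly $\cert_a$ rounds $t\le p(e)$. For each of them $K_t\subseteq U$. Otherwise (ii) gives a path from $a$ to $K_t\setminus U$ that was revealed before round $t$, and this path has an arc leaving $U$ with priority less than $p(e)$. Since $a$ is the first agent of $U$, it leads all these rounds. Hence each agent $a$ leads at least $\cert_a$ rounds.

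\smallskip
\emph{Running time.}
Keep one graph search from each agent $a$, recording its visited set $R(a)$ and the size of that set. When an arc from $u$ to $v$ is revealed, resume at $v$ each search that has visited $u$ but not $v$. Each of the $n$ searches scans each arc at most once. The remaining work is $\mathcal{O}(n)$ per revealed arc and per round, so \Reveal{} also takes $\mathcal{O}(nm)$ time.
\end{proof}

\begin{example}
Let $B_a=(b>1)$, $B_b=(c>a>0)$ and $B_c=(b>a>1)$. \Reveal{} selects the three singletons, then $\{b,c\}$, and then $\{a,b,c\}$, so the least rank is $5$. All three backup votes are revealed in the last round, and \Greedy{} may start with any of them. If it starts with $b$, then $b$ leads three rounds and the certificate is $(1,3,1)$. If it takes $a$ and then $b$, these agents lead two rounds each and the certificate is $(2,2,1)$.
\end{example}

For \minmax{} the levels themselves serve as priorities.

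\begin{theorem}\label{thm:max}
For a profile in \Liquid{} with $n$ agents and $d$ delegations, \Greedy$(p)$ with $p(e)$ the level of $e$ finds an outcome of \minmax{} in time $\mathcal{O}(n(n+d))$.
\end{theorem}

\begin{proof}
Let $h$ be the largest level that \Greedy{} uses, and consider $U$ when it chooses an arc of that level. Every arc leaving $U$ has level at least $h$. By~\eqref{eq:first}, every consistent certificate uses one of these arcs.
\end{proof}

Theorem~\ref{thm:sum} gives Theorem~2 of~\cite{CGN} with the same time bound. If ballots have at most $\ell$ entries, then $n+d\le n\ell$. The time in Theorem~\ref{thm:max} is therefore $\mathcal{O}(n^2\ell)$, within the bound $\mathcal{O}(n^2\ell^2)$ of their Theorem~4.

\section{Conclusion}

We reproved the four complexity theorems of Colley, Grandi and Novaro by examining the first agent of a group to receive a vote. Taking the group to be a pair of twins gives both hardness results on \Bool{} (Theorem~\ref{thm:bool}). On \Liquid{}, the smallest stuck groups certify the optimum of \minsum{} (Theorem~\ref{thm:sum}), and the group of all agents still without a vote certifies that of \minmax{} (Theorem~\ref{thm:max}).

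\paragraph{Future work.}
We do not know whether \Reveal{} can be made to meet the near-linear time bound of~\cite{TCE} with an equally short analysis.

\end{document}
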